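# Extremal Index Zero, Convergence Rates of Markov Chains, and the Error of MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the growth of maxima along a Markov chain determines its Monte Carlo error and its rate of convergence. The relevant quantity is the largest mass that a run of length $k$ can miss. For every stationary chain, it gives two-sided bounds on all moments of the error of ergodic averages, with constants that do not depend on the chain. For irreducible aperiodic chains, it gives a necessary and sufficient condition for the central limit theorem to hold for all functions under a given envelope, and it characterizes all polynomial and slower rates of convergence in total variation. No reversibility or drift condition is assumed.

**Keywords:** Extremal Index; Subgeometric Ergodicity; Hitting Times; Central Limit Theorem; MCMC.

## 1 Introduction

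Roberts, Rosenthal and Sousa [22] (see also [21]) asked how the extremes of a Markov chain are tied to its mixing. They showed that the extremal index $\theta$ is positive for a class of geometrically ergodic chains, and that it vanishes for random walk Metropolis (RWM) on a Cauchy target. They left the case $\theta=0$ for future study. There the index says only that maxima grow more slowly than for independent samples. We show that *how much* more slowly they grow determines the convergence properties of the chain.

Let $m_k(V)$ be the supremum of $\int_AV\,d\pi$ over the sets $A$ which a stationary run of length $k$ misses with probability at least $1/e$. The number $\theta_k=1/(k\,m_k(1))$ is a finite-sample version of the smallest extremal index of a function of the chain. We prove three results.

First, let $\varepsilon_k$ be the largest mean absolute error of an ergodic average of length $k$ over all $|g|\le V$, where $V\ge\pi(V)/2$. For every stationary Markov chain and every $n$,

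$$\max_{k\le n}\,k\,\varepsilon_k^2\;\asymp\;\sum_{k=1}^n m_k(V)^2,$$

with absolute constants. There are corresponding bounds for all higher moments, and for mixing chains we obtain the order of $\varepsilon_n$ itself. Second, an irreducible aperiodic chain satisfies the central limit theorem (CLT) for every $|g|\le V$ if and only if $\sum_k m_k(V)^2<\infty$. Third, the mean total variation distance of such a chain from $\pi$ is $O(n^{-s})$ if and only if $\theta_k\ge c\,k^{-1/(1+s)}$ for some $c>0$. A similar equivalence holds for every doubling rate.

Maxima with $\theta=0$ were studied by Asmussen [1] and by Doukhan, Jakubowski and Lang [8], who showed that heavy-tailed RWM has a phantom distribution function. These works deduce properties of maxima from those of the chain, whereas our main implications go the other way. Drift and mixing conditions give sufficient conditions for rates and CLTs [9, 12, 24], and necessary conditions are known under structural or drift assumptions [3, 13]. The CLT for a single function has been characterized through regeneration by Chen [7], and through the Poisson equation by Brown, Rosenthal and Zhou [4].

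For finite chains, hitting times of *large* sets determine mixing and relaxation times [10, 19, 20], and Chatterjee [6] related the singular value gap to the convergence of averages of $L^2$ functions. Those results concern one time scale, while ours involve sets of all sizes. The closest ideas are Maz'ya's capacitary inequalities [17] and their use for weak Poincaré inequalities [2, 23]. They rely on a symmetric Dirichlet form, which we replace by a crossing argument. For independent samples, two-sided moment bounds go back to Klass [15] and to Johnson and Schechtman [14].

Section 2 defines the missed mass and relates it to the extremal index. In Section 3 we compute it for heavy-tailed RWM. Section 4 treats Monte Carlo error and the CLT, and Section 5 treats rates of convergence. Examples follow in Section 6.

## 2 The Extremal Index and Missed Mass

Throughout, $\{X_n,n\ge0\}$ is a stationary Markov chain with kernel $P$ and marginal law $\pi$, and all sets and functions are measurable. We write

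$$\pi(f;A)=\int_Af\,d\pi,\qquad \tau_A=\min\{n\ge1:X_n\in A\},\qquad \mathcal E(h)=\tfrac12\mathbf E\big(h(X_1)-h(X_0)\big)^2 .$$

For bounded $h$ we have $\mathcal E(h)=\pi(h(h-Ph))$. The symbol $\asymp$ denotes equality up to positive constant factors.

**Definition 2.1** *A set $A$ is $k$-avoidable if $\mathbf P(\tau_A>k)\ge1/e$. For an integrable $f\ge0$ and $0<u<1$, let*

$$m_k(f,u)=\sup\{\pi(f;A):\mathbf P(\tau_A\le k)\le u\}.$$

*The missed mass is $m_k(f)=m_k(f,1-1/e)$, the supremum over $k$-avoidable sets. We put $p_k=m_k(1)$ and $\theta_k=1/(kp_k)$.*

The missed mass is non-increasing in $k$. To see its connection with extremes, take a real function $\phi$, let $M_k=\max_{1\le i\le k}\phi(X_i)$, and let $u_k(\phi)$ be the least $u$ with $\mathbf P(M_k\le u)\ge1/e$. The set $\{\phi>u_k(\phi)\}$ is $k$-avoidable, and every $k$-avoidable set $A$ has this form with $\phi=\mathbf 1_A$. Hence

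$$m_k(f)=\sup_\phi\ \pi\big(f;\phi>u_k(\phi)\big).$$

Following Leadbetter [16], $\{\phi(X_n)\}$ has extremal index $\theta$ if for each $t>0$ there are levels $v_k$ with $k\pi(\phi>v_k)\to t$ and $\mathbf P(M_k\le v_k)\to e^{-\theta t}$. For large $k$ we then have $u_k(\phi)\le v_k$ if $\theta t<1$, and $u_k(\phi)>v_k$ if $\theta t>1$. It follows that

$$\frac1{k\,\pi(\phi>u_k(\phi))}\to\theta .$$

The number $\theta_k$ is the infimum of the left side over $\phi$.

We use two measures of mixing. The strong mixing coefficient $\alpha(n)$ is the supremum of $|\mathbf P(G\cap H)-\mathbf P(G)\mathbf P(H)|$ over $j\ge0$, $G\in\sigma(X_i,i\le j)$ and $H\in\sigma(X_i,i\ge j+n)$. The mean total variation distance is

$$\beta(n)=\int\sup_B|P^n(x,B)-\pi(B)|\,\pi(dx).$$

Both are non-increasing, and $\alpha\le\beta$. We call the chain *ergodic* if it is $\varphi$-irreducible and aperiodic on a Polish space. In that case $\beta(n)\to0$ (see [18]).

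## 3 A Heavy-Tailed Example

Consider RWM on $\mathbb R$ with Uniform$(-\delta,\delta)$ increments and a target density $\pi(x)\asymp(1+|x|)^{-1-\gamma}$, $\gamma>0$. The Cauchy example of [22] has $\gamma=1$. In this section, constants may depend on the chain and on $V$.

**Theorem 3.1** *Let $V(x)\asymp(1+|x|)^b$ with $0\le b<\gamma$. Uniformly in $k\ge1$ and $0<u\le1-1/e$,*

$$m_k(V,u)\asymp L^{b-\gamma},\qquad\text{where } L=\max\{u^{-1/\gamma},(k/u)^{1/(\gamma+2)}\}.$$

*The $1/e$-quantile of $\max(X_1,\dots,X_k)$ is of order $k^{1/(\gamma+2)}$ as $k\to\infty$.*

The proof uses a form of the Dirichlet principle.

**Lemma 3.1** *Let the chain be reversible, let $T=\min\{j\ge0:X_j\in A\}$, and put $\rho=k/(k+1)$, $w(x)=\mathbf E_x\rho^T$ and $z=\mathbf P(\tau_A\le k)$. Then $w$ minimizes $\pi(v^2)+k\mathcal E(v)$ among bounded $v$ equal to $1$ on $A$. The minimum is $\pi(w)$, and*

$$z/e\le\pi(w)\le\min\{2z,(1+z)/2\}.$$

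**Proof:** The function $\xi=w+k(w-Pw)$ vanishes off $A$, and $w=1$ on $A$. So the form takes the value $\pi(w\xi)=\pi(\xi)=\pi(w)$ at $w$. By reversibility, the cross term between $w$ and $v-w$ is $2\pi((v-w)\xi)=0$, which gives minimality. The bounds follow from $1/e\le\rho^k\le1/2$, $\mathbf P(T<k)=z$ and $\mathbf P(lk\le T<(l+1)k)\le z$. ■

**Proof:** (Of Theorem 3.1) For this chain,

$$\mathcal E(v)=\frac1{4\delta}\iint_{|x-y|<\delta}(v(x)-v(y))^2\min\{\pi(x),\pi(y)\}\,dx\,dy .$$

Take $A=(t,\infty)$ with $t\ge\max(1,4\delta)$. Let $v$ vanish up to $t/2$, rise linearly to $1$ at $t$, and equal $1$ afterwards. Lemma 3.1 gives $\mathbf P(\tau_A\le k)\le C(t^{-\gamma}+kt^{-\gamma-2})$. This is at most $u$ when $t$ is a large fixed multiple of $L$, which proves the lower bound on $m_k(V,u)$.

For the upper bound, let $\mathbf P(\tau_A\le k)\le u$ and take $w$ from Lemma 3.1. Then $\mathcal E(w)\le2u/k$ and $\pi(w)\le1-1/(2e)$, so that $\pi(A)\le4e^2\operatorname{Var}_\pi(w)$. Let $I_j=[j\delta/2,(j+1)\delta/2)$, let $\bar w$ be the Lebesgue average of $w$ on $I_0$, and put

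$$D_j=\int_{I_j}\int_{I_{j+1}}(w(x)-w(y))^2\,dy\,dx .$$

Telescoping through adjacent intervals and using the Cauchy–Schwarz inequality gives

$$\int_{I_j}(w-\bar w)^2dx\le C(1+|j|)\sum_{|i|\le|j|}D_i.$$

Also $\sum_i(1+|i|)^{-1-\gamma}D_i\le C\mathcal E(w)$. The weights decrease in $|i|$, so $\pi((w-\bar w)^2;[-t,t])\le Ct^2\mathcal E(w)$ for $t\ge1$. Therefore

$$\pi(A)\le C(t^2u/k+t^{-\gamma}).$$

Choosing $t=(k/u)^{1/(\gamma+2)}$, and noting that also $\pi(A)\le u$, we get $\pi(A)\le CL^{-\gamma}$. Splitting $A$ at $|x|=L$ gives $\pi(V;A)\le CL^{b-\gamma}$.

For the last claim, take $u=1-1/e$. We have shown that $(t,\infty)$ is $k$-avoidable when $t\ge Ck^{1/(\gamma+2)}$, and that a $k$-avoidable set has probability at most $Ck^{-\gamma/(\gamma+2)}$. ■

## 4 Missed Mass and Monte Carlo Error

For $g\in L^1(\pi)$ put

$$S_n(g)=\sum_{i=1}^n\big(g(X_i)-\pi(g)\big),\qquad S_n^*(g)=\max_{j\le n}|S_j(g)|.$$

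An *envelope* is a finite integrable function $V$ with $V\ge\pi(V)/2>0$. Any non-zero integrable $f\ge0$ gives the envelope $f+\pi(f)$. We study

$$\Delta_{n,q}=\sup_{|g|\le V}\|S_n(g)\|_q$$

in terms of

$$W_n(f)=\Big(\sum_{k=1}^nm_k(f)^2\Big)^{1/2},\qquad R_{n,q}(f)=n\Big(\sum_{i\ge1}2^{i(q-1)}m_n(f,2^{-i})^q\Big)^{1/q}\quad(q>1),$$

with the convention $R_{n,1}=0$. The first quantity accounts for sets which the run is likely to visit, and the second for sets which it seldom visits. In this section $c,C$ are positive absolute constants, and $c_q,C_q$ depend only on $q$.

**Theorem 4.1** *For every stationary Markov chain, every envelope $V$, every $n\ge1$ and $1\le q<\infty$:*

(i) $\Delta_{n,q}\le C_q\big(\sqrt n\,W_n(V)+R_{n,q}(V)\big)$;

(ii) $\max_{k\le n}\Delta_{k,1}/\sqrt k\ge c\,W_n(V)$ *and* $\Delta_{n,q}\ge c_qR_{n,q}(V)$;

(iii) *if $N\ge1$ and $\alpha(N)\le1/60$, then* $\Delta_{n,1}^2\ge c\,n\sum_{240N\le k\le n}m_k(V)^2$.

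### 4.1 Upper bounds

The first lemma adapts Doob's crossing argument. It takes the place of the Dirichlet principle, which is unavailable without reversibility.

**Lemma 4.1** *Let $h$ be bounded and let $f\ge0$ be integrable, with $h-Ph\le f$. For $b\in\mathbb R$, $t>0$ and $k\ge1$,*

$$\mathbf P\Big(h(X_0)\le b,\ \max_{1\le i\le k}h(X_i)>b+t\Big)\le\frac kt\,\pi(f;h>b).$$

**Proof:** Let $\xi_i=1$ if there is $j\le i$ such that $h(X_j)>b+t$ and $h(X_l)>b$ for $j\le l\le i$. Otherwise let $\xi_i=0$. If $D$ is the number of downcrossings from $(b+t,\infty)$ to $(-\infty,b]$ completed by time $Nk$, then

$$tD-2\|h\|_\infty\le\sum_{i=0}^{Nk-1}\xi_i\big(h(X_i)-h(X_{i+1})\big).$$

Since $\xi_i$ depends only on $X_0,\dots,X_i$ and $\xi_i\le\mathbf 1\{h(X_i)>b\}$, the right side has mean at most $Nk\,\pi(f;h>b)$.

Now shift the event in the lemma by $0,k,\dots,(N-1)k$. At most $D+1$ of these $N$ events occur, because each occurrence starts a downcrossing which is complete by the beginning of the next occurrence. Take expectations, divide by $N$, and let $N\to\infty$. ■

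**Proposition 4.1** *If $g\in L^1(\pi)$ and $\pi(g)=0$, then $\mathbf ES_n^*(g)\le500\sqrt n\,W_n(|g|)$.*

**Proof:** Write $m_k=m_k(|g|)$ and $W=W_n(|g|)$. Sets of probability at most $1/2$ are $1$-avoidable. This applies to one of $\{g>0\}$ and $\{g<0\}$, so $\pi(|g|)\le2m_1$ and we may assume $W>0$.

Put $\Lambda=40\sqrt n\,W$, $\lambda=1/(n+1)$ and $\rho=1-\lambda$. By the contraction principle there is a bounded solution of the truncated Poisson equation

$$h=\max\{-\Lambda,\min\{\Lambda,\ g+\rho Ph\}\}. \tag{4.1}$$

Let $g_0=h-\rho Ph$ and $g_1=g-g_0$. Truncation is $1$-Lipschitz and fixes $\rho Ph$, so $|g_0|\le|g|$. Where $g_1\ne0$ we have $h=\Lambda\operatorname{sgn}g_1$. Hence

$$J:=\pi(gh)=\lambda\pi(h^2)+\rho\,\mathcal E(h)+\Lambda\pi(|g_1|). \tag{4.2}$$

Write

$$g_0(X_i)=\rho\,[h(X_{i+1})-Ph(X_i)]+\rho\,[h(X_i)-h(X_{i+1})]+\lambda h(X_i).$$

The first bracket is a martingale difference with variance at most $2\mathcal E(h)$. The other two terms contribute at most $3\Lambda$ to any partial sum of length at most $n$. By Doob's inequality and (4.2),

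$$\mathbf ES_n^*(g)\le3\Lambda+\sqrt{8nJ}+nJ/\Lambda. \tag{4.3}$$

It remains to bound $J$. Let $a$ be a median of $h$ and let $I=\pi(|g|\,|h-a|)$. Since $\pi(g)=0$, we have $J\le I$. Also

$$|h-Ph|=|g_0-\lambda Ph|\le f:=|g|+\lambda|Ph|.$$

From $a^2\le2\pi(h^2)$ we get $\|h-a\|_2\le3\|h\|_2$, and so

$$\pi(f|h-a|)\le I+3\lambda\pi(h^2)\le4I. \tag{4.4}$$

For $t>0$ let $A_t=\{h>a+2t\}$ and $\psi(t)=\pi(f;h>a+t)/t$. The function $\psi$ is non-increasing, and every $A_t$ is $1$-avoidable. Lemma 4.1 with $b=a+t$ gives

$$\mathbf P(\tau_{A_t}>k)\ge\tfrac12-k\psi(t).$$

Thus $A_t$ is $k$-avoidable whenever $k\psi(t)\le1/8$. For $i\ge0$ let $t_i=\sup\{t:\psi(t)>2^{-i-4}\}$, with $\sup\emptyset=0$. Then $A_t$ is $2^{i+1}$-avoidable for $t>t_i$. Taking $r$ with $2^r\le n<2^{r+1}$, we obtain

$$\pi\big(|g|(h-a)_+\big)=2\int_0^\Lambda\pi(|g|;A_t)\,dt\le2\sum_{i=0}^rm_{2^i}t_i+2\Lambda m_n .$$

Integrating $\sum_i2^{-i}\mathbf 1\{t<t_i\}\le32\psi(t)$ against $2t\,dt$ gives

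$$\sum_i2^{-i}t_i^2\le64\,\pi\big(f(h-a)_+\big).$$

By monotonicity, $\sum_{i\le r}2^im_{2^i}^2\le2W^2$ and $m_n\le W/\sqrt n$. The Cauchy–Schwarz inequality now yields

$$\pi\big(|g|(h-a)_+\big)\le2W\sqrt{128\,\pi\big(f(h-a)_+\big)}+80W^2.$$

The same argument applies to $-h$. Adding the two bounds and using (4.4), we find $I\le64W\sqrt I+160W^2$. As $I$ is finite, $J\le I\le(67W)^2$. Substitution in (4.3) completes the proof. ■

For higher moments we first treat a function supported on a seldom visited set.

**Lemma 4.2** *Let $q>1$, and let $f\ge0$ be integrable and vanish off a set $B$ with $\mathbf P(\tau_B\le n)\le1/2$. Then $Y=\sum_{j=1}^nf(X_j)$ satisfies $\|Y\|_q\le C_qR_{n,q}(f)$.*

**Proof:** By monotone convergence we may take $f$ bounded. Let

$$q'=\frac q{q-1},\qquad v(x)=\mathbf E_x\Big(\sum_{j=0}^{n-1}f(X_j)\Big)^{q-1},\qquad Z=\max_{1\le j\le n}v(X_j).$$

Since $Y^q\le q\sum_{j=1}^nf(X_j)\big(\sum_{l=j}^nf(X_l)\big)^{q-1}$, we have $\mathbf EY^q\le qn\,\pi(fv)$. For $1\le j\le n$, $v(X_j)$ is at most the conditional mean of $\big(\sum_{l=1}^{2n}f(X_l)\big)^{q-1}$ given $X_0,\dots,X_j$. So Doob's inequality gives $\|Z\|_{q'}\le q(2\|Y\|_q)^{q-1}$.

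Let $z_i$ be the least $z\ge0$ with $\mathbf P(Z>z)\le2^{-i}$. Then $\sum_{i\ge1}2^{-i}z_{i+1}^{q'}\le4\mathbf EZ^{q'}$. The bound $\pi(f;v>t)\le m_n(f,2^{-i})$ holds for $t\ge z_i$, and for all $t$ when $i=1$. Integrating in $t$ and applying Hölder's inequality,

$$n\,\pi(fv)\le n\sum_{i\ge1}m_n(f,2^{-i})z_{i+1}\le4R_{n,q}(f)\|Z\|_{q'} .$$

Hence $\|Y\|_q^q\le C_qR_{n,q}(f)\|Y\|_q^{q-1}$. ■

The next step is a stopping argument in the manner of Hoffmann-Jørgensen [11].

**Proposition 4.2** *If $\pi(g)=0$ and $q>1$, then $\|S_n^*(g)\|_q\le C_q\big(\mathbf ES_n^*(g)+R_{n,q}(|g|)\big)$.*

**Proof:** Let $\Lambda=32\,\mathbf ES_{2n}^*\le64\,\mathbf ES_n^*$. We may assume $\Lambda>0$. Put

$$B_1=\{x:\mathbf P_x(S_n^*>\Lambda)>1/4\},\qquad B_2=\{|g|>\Lambda\},\qquad B=B_1\cup B_2.$$

Since $\mathbf P(S^*_{2n}>\Lambda/2)\le1/16$, the strong Markov property gives $\mathbf P(\tau_{B_1}\le n)\le1/4$. Also $\mathbf P(\tau_{B_2}\le n)\le1/16$. Thus $\mathbf P(\tau_B\le n)\le1/2$.

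Set $\sigma_0'=1$. Let $\sigma_l$ be the first $j\ge\sigma'_{l-1}$ with $X_j\notin B$, and let $\sigma_l'$ be the first $j>\sigma_l$ with $|S_j-S_{\sigma_l}|>\Lambda$. The number $N$ of indices $l\ge1$ with $\sigma_l'\le n$ satisfies $\mathbf P(N\ge l)\le4^{-l}$. Each interval $[\sigma_l,\sigma_l')$ contributes at most $2\Lambda$ in absolute value to a partial sum, and at all other times the chain is in $B$. Therefore

$$S_n^*\le2\Lambda(N+1)+\sum_{j=1}^n(|g|\mathbf 1_B)(X_j).$$

Apply Lemma 4.2 to the last sum. ■

### 4.2 Lower bounds

If $A$ is $k$-avoidable, then $S_k(V\mathbf 1_A)=-k\pi(V;A)$ with probability at least $1/e$. Hence

$$k\,m_k(V)\le e\,\Delta_{k,1}. \tag{4.5}$$

We must show that these deviations accumulate, both over time and over different values of $k$.

**Lemma 4.3** *Let $Y_0=0,Y_1,\dots,Y_r$ be a martingale, and suppose that $\mathbf P(|Y_i-Y_{i-1}|\ge a_i)\ge1/120$ for constants $a_i\ge0$. Then $\mathbf E|Y_r|\ge c\,(\sum_ia_i^2)^{1/2}$.*

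**Proof:** Let $s=\sum_ia_i^2$. The variable $\sum_ia_i^2\mathbf 1\{|Y_i-Y_{i-1}|\ge a_i\}$ lies in $[0,s]$ and has mean at least $s/120$. So it is at least $s/240$ with probability at least $1/240$. The claim follows from Burkholder's inequality [5],

$$t\,\mathbf P\Big(\sum_i(Y_i-Y_{i-1})^2\ge t^2\Big)\le3\,\mathbf E|Y_r|. \qquad ■$$

Put $\omega_L=\sup_B\mathbf E|S_L(\mathbf 1_B)|/L$. A *sextile* of $h$ is a number $b$ with $\pi(h<b)\le1/6\le\pi(h\le b)$. We use twice that $1/e-1/6>1/5$.

**Lemma 4.4** *Let $k\ge2$ and $\omega_{\lfloor k/2\rfloor}\le1/60$, and let $A$ be $k$-avoidable. For every real function $h$ there is an integer $\ell\in[k/2,k]$ with*

$$\mathbf P\big(\tau_A>\ell,\ h(X_\ell)\le h(X_0)\big)\ge1/60 .$$

**Proof:** Let $L=\lfloor k/2\rfloor$ and let $b$ be a sextile of $h$. The event $G=\{\tau_A>k,\ h(X_0)\ge b\}$ has probability at least $1/5$, so

$$\frac1L\sum_{\ell=L+1}^{2L}\mathbf P\big(G,\ h(X_\ell)\le b\big)\ge\mathbf P(G)\,\pi(h\le b)-\omega_L\ge\frac1{60}. \qquad ■$$

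**Lemma 4.5** *Let $A$ be $k$-avoidable with $2\le k\le n$. Write $\mu=\pi(V;A)$ and $S_j=S_j(V\mathbf 1_A)$.*

(a) *If $\omega_{\lfloor k/2\rfloor}\le1/60$, then $\mathbf E|S_n|+\frac1n\sum_{j<n}\mathbf E|S_j|\ge c\mu\sqrt{nk}$.*

(b) *If $\alpha(N)\le1/60$ and $k\ge240N$, then $\mathbf E|S_n|\ge c\mu\sqrt{nk}$.*

**Proof:** Assume $\mu>0$. Let $g=V\mathbf 1_A-\mu$ and $H_j=\sum_{i=1}^jP^ig$. Then $\pi(|H_j|)\le\mathbf E|S_j|$.

(a) Call the left side $D$. We may assume $D\le n\mu/240$, since otherwise there is nothing to prove. The function $h=\frac1n\sum_{j<n}H_j$ satisfies $P(g+h)=h+H_n/n$. Hence

$$Y_j=S_j+h(X_j)-h(X_0)-\frac1n\sum_{i=0}^{j-1}H_n(X_i)$$

is a martingale with stationary increments, and $\mathbf E|Y_n|\le2D$.

Take $\ell$ from Lemma 4.4. By Markov's inequality, the last term of $Y_\ell$ exceeds $\ell\mu/2$ in absolute value with probability at most $2D/(n\mu)\le1/120$. So $\mathbf P(Y_\ell\le-\ell\mu/2)\ge1/120$. Apply Lemma 4.3 to $\{Y_{i\ell}\}$ with $r=\lfloor n/\ell\rfloor\ge n/(2\ell)$.

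(b) Let $r=\lfloor n/k\rfloor\ge n/(2k)$. We may assume $\mathbf E|S_n|\le rk\mu/60$. The martingale

$$Y_j=S_j+H_{n-j}(X_j)-H_n(X_0),\qquad 0\le j\le n,$$

has $\mathbf E|Y_n|\le2\mathbf E|S_n|$. Let $b_i$ be a sextile of $h_i=H_{n-ik}$. The increment $Y_{ik}-Y_{(i-1)k}$ has the law of $S_k+h_i(X_k)-h_{i-1}(X_0)$. By the definition of $\alpha(N)$,

$$\mathbf P\big(\tau_A>k-N,\ h_{i-1}(X_0)\ge b_{i-1},\ h_i(X_k)\le b_i\big)\ge\tfrac1{30}-\tfrac1{60}.$$

The sum of $V\mathbf 1_A$ over the last $N$ of these $k$ steps exceeds $k\mu/2$ with probability at most $2N/k\le1/120$. So Lemma 4.3 applies to $\{Y_{ik}\}$ with $a_i=(k\mu/2-b_i+b_{i-1})_+$.

Markov's inequality gives $b_0\ge-6\pi(|H_n|)\ge-rk\mu/10$. With $j=n-rk<k$, the function $H_j+j\mu$ is non-negative with mean $j\mu$, so $b_r\le j\mu/5\le rk\mu/5$. Consequently

$$\sum_{i=1}^ra_i\ge rk\mu/2-b_r+b_0\ge rk\mu/5.$$

Thus $\sum_ia_i^2\ge rk^2\mu^2/25$, and (b) follows. ■

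The next lemma places the different scales on disjoint sets.

**Lemma 4.6** *For any $k_0\ge1$ and $n$, there are finitely many integers $k_i\in[k_0,n]$, $i\ge1$, and disjoint sets $A_i$, such that $A_i$ is $k_i$-avoidable and*

$$\sum_{k_0\le k\le n}m_k(V)^2\le64\sum_ik_i\,\pi(V;A_i)^2 .$$

**Proof:** Write $m_k=m_k(V)$ and assume that the left side is positive. Let $k_1$ be the largest $k\in[k_0,n]$ with $m_k>0$. Let $k_{i+1}$ be the largest $k\in[k_0,n]$ with $m_k>4m_{k_i}$, stopping when there is none. The $k_i$ decrease, and the left side is at most $16\sum_ik_im_{k_i}^2$.

Choose $k_i$-avoidable sets $B_i$ with $\pi(V;B_i)\ge\frac56m_{k_i}$, and put $A_i=B_i\setminus\bigcup_{l<i}B_l$. Since $\sum_{1\le l<i}m_{k_l}\le m_{k_i}/3$, we have $\pi(V;A_i)\ge m_{k_i}/2$. ■

**Proof:** (Of Theorem 4.1) If $|g|\le V$, then $|g-\pi(g)|\le3V$. So (i) follows from Propositions 4.1 and 4.2.

For disjoint sets $A_i$, every function $\sum_i\pm V\mathbf 1_{A_i}$ is dominated by $V$. Averaging over independent signs and using the inequalities of Khintchine and Minkowski, we get

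$$\Big(\sum_i\big(\mathbf E|S_j(V\mathbf 1_{A_i})|\big)^2\Big)^{1/2}\le\mathbf E\Big(\sum_iS_j(V\mathbf 1_{A_i})^2\Big)^{1/2}\le\sqrt2\,\Delta_{j,1}. \tag{4.6}$$

Together with Lemma 4.5(b) and Lemma 4.6 for $k_0=240N$, this proves (iii).

For the first part of (ii), let $\sigma=\max_{k\le n}\Delta_{k,1}/\sqrt k$. Since $V\ge\pi(V)/2$, we have $\omega_L\le2\sigma/(\pi(V)\sqrt L)$ for $L\le n$. So Lemma 4.5(a) applies whenever $k_0\le k\le n$, where

$$k_0=2\big\lfloor(120\sigma/\pi(V))^2\big\rfloor+2.$$

For the sets of Lemma 4.6, (4.6) and the triangle inequality in $\ell^2$ give

$$c\Big(n\sum_ik_i\,\pi(V;A_i)^2\Big)^{1/2}\le\sqrt2\Big(\Delta_{n,1}+\frac1n\sum_{j<n}\Delta_{j,1}\Big)\le2\sqrt{2n}\,\sigma .$$

Hence $\sum_{k_0\le k\le n}m_k(V)^2\le C\sigma^2$. The earlier terms sum to at most $k_0m_1(V)^2$. This is also at most $C\sigma^2$, because $m_1(V)\le\min\{\pi(V),e\sigma\}$ by (4.5).

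For the second part of (ii), let $q>1$. For $i\ge2$ choose $A_i$ with $\mathbf P(\tau_{A_i}\le n)\le2^{-i}$ and $\pi(V;A_i)\ge\frac12m_n(V,2^{-i})$. Their union $A$ is $n$-avoidable. By (4.5), $Y=\sum_{j=1}^n(V\mathbf 1_A)(X_j)$ satisfies $\|Y\|_q\le(1+e)\Delta_{n,q}$. If $Q$ is the non-increasing rearrangement of $Y$ on $(0,1)$, then for $u\le2^{-i}$,

$$\frac1u\int_0^uQ\ge2^i\,\mathbf E(Y;\tau_{A_i}\le n)\ge2^{i-1}n\,m_n(V,2^{-i}).$$

By Hardy's inequality, the left side has $L^q(0,1)$ norm at most $\frac q{q-1}\|Y\|_q$. This bounds the terms $i\ge2$ of $R_{n,q}(V)$, and (4.5) bounds the term $i=1$. ■

**Corollary 4.1** *For every stationary Markov chain, every envelope $V$ and every $n$,*

$$c\sum_{k=1}^nm_k(V)^2\le\max_{k\le n}\frac{\Delta_{k,1}^2}k\le C\sum_{k=1}^nm_k(V)^2 .$$

*If $\alpha(n)\to0$ and $m_k(V)>0$ for all $k$, then for $1\le q<\infty$ and all large $n$,*

$$\Delta_{n,q}\asymp\sqrt n\,W_n(V)+R_{n,q}(V).$$

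*When $\sum_km_k(V)^2=\infty$, the constants in this last relation depend only on $q$.*

**Proof:** The first claim follows from (i) and (ii). For the others, use (iii) as well. The ratio $\sum_{240N\le k\le n}m_k(V)^2/W_n(V)^2$ has a positive limit, which equals $1$ if the series diverges. ■

The condition $m_k(V)>0$ holds for all $k$ as soon as there are sets of arbitrarily small positive probability.

### 4.3 The central limit theorem

We use Theorem 2.1 of Brown, Rosenthal and Zhou [4]. It states that, for an ergodic chain and $g\in L^1(\pi)$, the following are equivalent:

* $S_n(g)/\sqrt n$ is tight;
* $S_n(g)/\sqrt n$ converges in law to $N(0,\sigma(g)^2)$ for some $0\le\sigma(g)<\infty$;
* there is a finite function $u$ with $P|u|<\infty$ and $u-Pu=g-\pi(g)$ almost everywhere, such that $u(X_1)-Pu(X_0)\in L^2$.

Moreover, $\sigma(g)=\|u(X_1)-Pu(X_0)\|_2$ for every such $u$.

**Theorem 4.2** *Let the chain be ergodic and let $V$ be an envelope. The CLT holds for every $g$ with $|g|\le V$ if and only if $\sum_km_k(V)^2<\infty$. In particular, it holds for all bounded functions if and only if $\sum_k(k\theta_k)^{-2}<\infty$.*

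**Proof:** If the series converges, Theorem 4.1(i) gives tightness, and hence the CLT.

Conversely, suppose that the CLT holds for all $|g|\le V$. By the formula for $\sigma(g)$, the map $\sigma$ is a seminorm satisfying the parallelogram law on the Banach space with norm $\sup|g|/V$. The function $e^{-\sigma(g)^2/2}$ is the pointwise limit of the continuous maps $g\mapsto\mathbf E\cos(S_n(g)/\sqrt n)$. By Baire's theorem, $\sigma$ has a point of continuity. Being a seminorm, it is therefore bounded on the unit ball, say by $K$. Averaging over signs gives

$$\sum_i\sigma(V\mathbf 1_{A_i})^2\le K^2 \tag{4.7}$$

for any finite family of disjoint sets.

Expanding the variance of $S_L(\mathbf 1_B)$ shows that $\omega_L^2\le L^{-1}\big(1+2\sum_{1\le j<L}\alpha(j)\big)\to0$. Fix $k_0\ge2$ such that Lemma 4.4 applies for all $k\ge k_0$. Let $A$ be $k$-avoidable with $k\ge k_0$, put $\mu=\pi(V;A)$, and let $u$ correspond to $V\mathbf 1_A$. With $h=u-V\mathbf 1_A+\mu$, which equals $Pu$ almost everywhere,

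$$S_\ell(V\mathbf 1_A)+h(X_\ell)-h(X_0)=\sum_{i=1}^\ell\big(u(X_i)-Pu(X_{i-1})\big).$$

The right side has second moment $\ell\,\sigma(V\mathbf 1_A)^2$. For the $\ell$ of Lemma 4.4, the left side is at most $-\ell\mu$ with probability at least $1/60$. Hence $\sigma(V\mathbf 1_A)^2\ge k\mu^2/120$. By Lemma 4.6 and (4.7), $\sum_{k_0\le k\le n}m_k(V)^2\le64\cdot120\,K^2$ for every $n$. ■

## 5 Missed Mass and Subgeometric Ergodicity

For $t>0$ write $p(t)=p_{\lceil t\rceil}$. A *doubling rate* is a non-increasing function $r:[1,\infty)\to(0,1]$ such that $r(2t)\ge2^{-s}r(t)$ for some $s>0$ and all $t$. Polynomial and logarithmic rates are examples. In this section, constants may depend on the chain and on $r$.

**Theorem 5.1** *For an ergodic chain and a doubling rate $r$, we have $\beta(n)=O(r(n))$ if and only if*

$$p\big(t/r(t)\big)=O(r(t)). \tag{5.1}$$

*In particular, for every $s>0$, $\beta(n)=O(n^{-s})$ if and only if $p_k=O(k^{-s/(1+s)})$, that is, if and only if $\theta_k\ge c\,k^{-1/(1+s)}$ for some $c>0$.*

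Thus convergence at rate $n^{-s}$ means that, uniformly over functions of the chain, the typical maximum of $k$ steps is at least that of order $k^{s/(1+s)}$ independent draws. We need two short lemmas.

**Lemma 5.1** *Let $G_1,\dots,G_J$ be events of probability at least $\eta>0$, determined by successive time intervals at distance at least $N$ from each other. If $\alpha(N)\le\eta/10$ and $J\ge2/\eta$, then the probability that none occurs is less than $1/e$.*

**Proof:** Let $x_j$ be the probability that none of the first $j$ occurs. Then $x_j\le(1-\eta)x_{j-1}+\alpha(N)$, so $x_J\le e^{-2}+1/10<1/e$. ■

**Lemma 5.2** *If (5.1) holds and $a=s/(1+s)$, then*

$$p\Big(\frac t{y\,r(t)}\Big)\le Cy^ar(t)\qquad\text{for all } t,y\ge1.$$

**Proof:** Let $j\ge0$ be the least integer such that $t'=2^{-j}t$ satisfies $t'<2$ or $t'/r(t')\le t/(yr(t))$. In either case the left side is at most $Cr(t')$. Put $z=r(t')/r(t)$. Doubling gives $z\le2^{js}$, and minimality of $j$ together with doubling gives $2^jz\le2^{1+s}y$. Hence $z^{1+s}\le(2^jz)^s\le(2^{1+s}y)^s$. ■

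**Proof:** (Of Theorem 5.1) Suppose first that $\beta(n)\le Cr(n)$ with $C\ge1$. Let $\eta=\pi(A)\ge10Cr(t)$, $N=\lceil t\rceil$ and $J=\lceil2/\eta\rceil$. Lemma 5.1, applied to the events $\{X_{jN}\in A\}$, shows that $A$ is not $JN$-avoidable. Since $JN\le6t/\eta\le t/r(t)$, we obtain $p(t/r(t))\le10Cr(t)$.

Now assume (5.1).

*Step 1: reduction to a one-step minorization.* By Theorem 5.2.2 of [18], there are $d\ge1$, $\delta\in(0,1]$, a probability measure $\nu$ and a set $D$ with $\pi(D)>0$, such that $P^d(x,\cdot)\ge\delta\mathbf 1_D(x)\nu(\cdot)$.

Fix $N$ with $\alpha(N)\le1/(20d)$. Let $A$ be $k$-avoidable for the skeleton $\{X_{dn}\}$, with $k$ large, and put $\ell=\lfloor k/(4d)\rfloor-N$. By Lemma 5.1 with $4d$ blocks, the skeleton hits $A$ within $\ell$ steps with probability less than $1/(2d)$. A union bound over the residues modulo $d$ gives $\mathbf P(\tau_A\le d\ell)\le1/2$, and $d\ell\ge k/5$.

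So the function $p$ of the skeleton is at most $p(t/5)$ for large $t$, and it satisfies (5.1) by Lemma 5.2. The skeleton is ergodic, $\beta$ is monotone and $r$ is doubling. We may therefore assume $d=1$.

*Step 2: the regeneration time.* Let $K(x,\cdot)=P(x,\cdot)-\delta\mathbf 1_D(x)\nu$. Construct the chain so that a transition from $D$ is, with probability $\delta$, a *regeneration*, that is, a draw from $\nu$. Put

$$T(n)=\pi K^n1,\qquad a_n=\nu K^n1,\qquad \kappa=\delta\pi(D).$$

Then $T(n)$ is the probability of no regeneration in $n$ transitions, so $T(n)\to0$. From $\pi K=\pi-\kappa\nu$ we get $T(n)-T(n+1)=\kappa a_n$. As $a_n$ is non-increasing, $\kappa a_{2L}\le T(L)/L$.

We claim that $T(n)=O(r(n))$, and may assume that $T$ never vanishes. Let $\epsilon=2^{-s-1}$ and $A=\{K^{2L}1>\epsilon\}$. Since $\pi K^{2L}\le\pi$,

$$T(4L)\le\epsilon T(2L)+\pi(A). \tag{5.2}$$

Given $\tau_A\le k$, with probability at least $\epsilon$ there is no regeneration in the $2L$ transitions after $\tau_A$. When this happens, either the first $2L$ transitions contain no regeneration, or one of the first $k$ transitions is a regeneration followed by $2L$ transitions without one. Hence

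$$\epsilon\,\mathbf P(\tau_A\le k)\le T(2L)+k\kappa a_{2L}\le T(L)(1+k/L).$$

Take $L$ so large that $T(L)\le\epsilon/8$, and let $k=\lceil\epsilon L/(4T(L))\rceil$. Then $\mathbf P(\tau_A\le k)\le1/2$, so

$$\pi(A)\le p\Big(\frac{\epsilon L}{4T(L)}\Big).$$

Write $y_L=T(L)/r(L)$. By (5.2) and Lemma 5.2 with $y=1+4y_L/\epsilon$,

$$y_{4L}\le\tfrac12y_{2L}+C(1+y_L)^a .$$

Because $a<1$, $y_L$ is bounded along the powers of $2$. Monotonicity and doubling prove the claim.

*Step 3: total variation.* The passage from regeneration times to total variation is classical (see [24]). We give a direct argument which covers all doubling rates.

For a signed measure let $\|\cdot\|$ be the mass of its variation, and put $b(n)=\|\nu P^n-\pi\|$. This sequence is non-increasing. It tends to $0$, since $\nu\le\pi/\kappa$ and $\beta(n)\to0$. Decomposing at the first regeneration gives

$$\|P^{2n}(x,\cdot)-\pi\|\le2K^n1(x)+b(n). \tag{5.3}$$

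The signed measure $\zeta=\nu P^n-\pi$ has total mass zero, and $|\zeta|\le\pi/\kappa$. Integrating (5.3) against $|\zeta|$, we find

$$b(3n)=\|\zeta P^{2n}\|\le\frac2\kappa T(n)+b(n)^2 .$$

So $z_n=b(n)/r(n)$ satisfies $z_{3n}\le C+4^sb(n)z_n$. As $b(n)\to0$, $z_n$ is bounded along the powers of $3$, and hence $b(n)=O(r(n))$. Integrating (5.3) against $\pi$ now gives $\beta(n)=O(r(n))$. ■

## 6 Some Examples

### 6.1 Random walk Metropolis with polynomial tails

We return to the chain of Section 3, which is ergodic.

**Theorem 6.1** *Let $V\asymp(1+|x|)^b$ be an envelope, with $0\le b<\gamma$. As $n\to\infty$,*

$$\sup_{|g|\le V}\mathbf E\Big|\frac1n\sum_{i=1}^ng(X_i)-\pi(g)\Big|\asymp\begin{cases}n^{-(\gamma-b)/(\gamma+2)},&2b>\gamma-2,\\ (n^{-1}\log n)^{1/2},&2b=\gamma-2,\\ n^{-1/2},&2b<\gamma-2.\end{cases}$$

*The CLT holds for all $|g|\le V$ exactly in the last case. Moreover, $\beta(n)=O(n^{-s})$ if and only if $s\le\gamma/2$.*

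**Proof:** By Theorem 3.1, $m_k(V)\asymp k^{-(\gamma-b)/(\gamma+2)}$ and $p_k\asymp k^{-\gamma/(\gamma+2)}$. Apply Corollary 4.1 and Theorems 4.2 and 5.1. ■

The exponent $\gamma/2$ agrees with that found by drift methods in [12, 13].

For the Cauchy example of [22], we obtain $\theta_n\asymp n^{-2/3}$. The maximum of $n$ steps is of order $n^{1/3}$, against $n$ for independent draws. Over $|g|\le1$, the largest mean absolute error is of order $n^{-1/3}$. Theorem 3.1 also gives

$$R_{n,2}(1)^2\asymp n^2\sum_{i\ge1}\min\{2^{-i},\,2^{i/3}n^{-2/3}\}\asymp n^{3/2},$$

so the largest root mean square error is of order $n^{-1/4}$. The two orders differ because the mean square error is dominated by excursions which most runs never make.

### 6.2 Monotone chains

The missed mass involves the maxima of all functions of the chain. For stochastically monotone chains on $\mathbb R$, the upper bound needs only the extremes of the chain itself.

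Indeed, if $g$ is non-decreasing, then the map defining (4.1) preserves non-decreasing functions. Its fixed point $h$ is therefore non-decreasing, and all the sets $A_t$ in the proof are half-lines. So Proposition 4.1 holds for such $g$ with the supremum in $m_k$ restricted to half-lines. Whether a half-line is $k$-avoidable depends only on the law of $\max_{i\le k}X_i$ or of $\min_{i\le k}X_i$.

### 6.3 The role of the hypotheses

For the chain which alternates between two states, $m_1(1)=1/2$, yet the sums $S_n(g)$ are bounded. So without a mixing assumption, the maximum over $k$ in Corollary 4.1 cannot be removed.

The Markov property is also needed. Toss one fair coin to choose between two distinct densities on $[0,1]$, both with values in $[1/2,3/2]$, and then sample independently from the chosen density. This stationary sequence has $p_k=O(1/k)$, but $\mathbf E|S_n(g)|$ grows linearly for some bounded $g$.
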